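# Exact Error Asymptotics for Budget Allocation in Crowdsourcing Labels for Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A requester who buys $T$ noisy binary labels for the $N$ vertices of a graph must decide where to spend each one. The known guarantee for this Bayesian problem is consistency as $T\to\infty$. We find the leading term of the smallest expected number of mislabeled vertices, for a Beta prior reweighted by known, strictly positive pairwise dependencies. On every fixed graph this term is $\Gamma/\sqrt T$ with an explicit $\Gamma$, and the policy GraphOBA-OPT attains it when run with exact marginals. On growing graphs the formula persists, up to $o(N/\sqrt T)$, when $T\gg N^2$. When $N\ll T\ll N^2$, the optimal error is $(\mathbb E\bar\kappa^2+o(1))N^2/T$, where $\bar\kappa$ averages a local testing constant over the vertices. This requires the sum of squared couplings per vertex to be $o(T/N)$ on average, and $O(T/N)$ does not suffice. In both regimes, a policy that computes no graph marginals comes arbitrarily close to the optimal constant. The constant for $T\asymp N^2$ remains open.

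## 1 INTRODUCTION

Crowd workers supply cheap but noisy labels, so an ambiguous instance has to be labeled many times. When instances are linked, as in a citation or trust network, a label bought for one of them also carries information about its neighbors. A good allocation of the budget should reflect both effects.

Kulkarni et al. [2023] cast this task as a Bayesian Markov decision process and introduce two greedy policies, GraphOBA-EXP and GraphOBA-OPT. Their Theorem 1 asserts that both recover every label as the budget tends to infinity. Round-robin sampling has this property too. Consistency therefore does not tell us how fast the error falls, how much the graph helps, or whether a policy is close to optimal.

We answer these questions for large budgets, in the model of Section 4.1 with known, strictly positive dependency matrices. Our contributions are as follows.

1. On every fixed graph, we strengthen the consistency of GraphOBA-OPT with exact marginals to asymptotic Bayes optimality with an explicit constant. We also show that GraphOBA-EXP, with exact posterior probabilities and ties broken in a fixed order, is inconsistent whenever $N\ge2$ (Theorem 1).
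2. On growing graphs, we determine the optimal error and its leading constant for $T\gg N^2$ and, under a condition on the couplings, for $N\ll T\ll N^2$. An efficient policy approaches both constants. The graphs may have cycles, and no correlation decay is assumed (Theorem 2).
3. We show that the order of the coupling condition cannot be improved (Proposition 3).

## 2 RELATED WORKS

For independent instances, Chen et al. [2013, 2015] prove that the optimistic knowledge gradient is consistent. They also show that the knowledge gradient of Frazier et al. [2008] can be inconsistent under deterministic tie-breaking, and Theorem 1(c) carries their observation to graphs. Xie and Frazier [2013] reduce the independent problem with a price per sample to separate stopping problems. Kulkarni et al. [2023] is the closest work to ours. Kulkarni et al. [2025] consider unknown dependencies, which we do not address.

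Thresholding bandits are the frequentist counterpart of the problem. Tao et al. [2019] and Ouhamma et al. [2021] bound the expected number of errors, matching oracle benchmarks up to constant factors that include a factor in the budget. LeJeune et al. [2020] exploit smoothness of the means on a graph. In Bayesian best-arm identification, Komiyama et al. [2021] show that near ties govern the regret, and Russo and Pacchiano [2026] give the order of the sample complexity for dependent priors. These works do not give the Bayes error of labeling a graph.

For a single parameter, the Brownian testing problem goes back to Chernoff [1961]. Bickel and Yahav [1972] and Lai [1988] obtain first-order Bayes risks when the prior density is continuous at the threshold. A graph makes that density jump, so we prove the version we need. Our screening thresholds decrease with the sample size, as in Lai [1988] and Russo and Pacchiano [2026].

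We borrow three further ideas. Pricing the budget is Lagrangian relaxation [Whittle, 1988]. Revealing all other labels for a lower bound, and refining a rough labeling to match it, is familiar from community detection [Zhang and Zhou, 2016, Gao et al., 2017]. The variance bound (12) adapts Lemma 1.2 of Chatterjee [2007].

## 3 PRELIMINARIES

### 3.1 PROBLEM FORMULATION

Let $G=(V,E)$ have $N$ vertices. Vertex $v$ has a parameter $\theta_v\in[0,1]$. Its true label $l_v$ is $+1$ if $\theta_v\ge1/2$ and $-1$ otherwise, and $H^*=\{v:l_v=+1\}$. Given $\theta$, worker labels are independent, and a label for $v$ is $+1$ with probability $\theta_v$ and $-1$ otherwise. Its mean is $x_v=2\theta_v-1$. Each edge carries a known $2\times2$ dependency matrix $C_{uv}$ with strictly positive entries.

A policy buys at most $T$ labels, adaptively and possibly at random, and then outputs a labeling. We write $\mathcal F_t$ for the history after $t$ labels and $B=T/N$ for the budget per vertex.

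### 3.2 GRAPHOBA POLICIES

Given a prior, put
$$P_v^t=\Pr(l_v=+1\mid\mathcal F_t),\qquad e_v^t=\min(P_v^t,1-P_v^t),\qquad \mathcal E_t=\sum_v e_v^t .$$
The Bayes decision $H_t=\{v:P_v^t\ge1/2\}$ minimizes the conditional expected number of errors, and the minimum is $\mathcal E_t$.

Let $R_y(v)$ be the decrease in $\mathcal E_t$ if the next label is bought at $v$ and equals $y$. GraphOBA-OPT, written $\pi^o$, picks a maximizer of $R^+(v)=\max_yR_y(v)$. GraphOBA-EXP, written $\hat\pi$, maximizes the conditional expectation of $R_y(v)$ given $\mathcal F_t$, the reward in Eq. (10) of Kulkarni et al. [2023]. Both output $H_T$.

### 3.3 SEQUENTIAL TESTS

A *test* is a possibly randomized stopping time $\tau$ together with a guess of a sign. Consider tests for the sign of the drift $\Delta$ of a Brownian motion with unit variance. For $a,b\ge0$, let $w(\Delta)=a$ for $\Delta>0$ and $w(\Delta)=b$ for $\Delta<0$, and define
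$$r_M(a,b)=\inf_{\text{tests}}\int_{-M}^M w(\Delta)\big[\mathbb E_\Delta\tau+\Pr\nolimits_\Delta(\text{wrong})\big]\,d\Delta. \tag{1}$$

For worker labels we use a *screening test* with parameters $L\ge1$ and $m$, a power of 4. Let $S_n$ be the sum of the first $n$ labels of a vertex. At looks $j=\log_4m,\dots,1,0$, bring the sample size to $n_j=m4^{-j}$, and stop with the sign of $S_{n_j}$ if $|S_{n_j}|>(L+j)\sqrt{n_j}$. A vertex that has not stopped is *open* and has the default answer $+1$.

*Screening with cap $D\ge1$* runs this test on all vertices, one look at a time. It aborts if more than $3^jD$ vertices are open after some look $j\ge1$.

## 4 METHODOLOGY

Section 4.1 specifies the prior. Section 4.2 bounds the objective by single-vertex problems. Sections 4.3 and 4.4 match these bounds on fixed and growing graphs. Unless stated otherwise, $K$ denotes constants that depend only on the prior parameters $\alpha,\beta$. A subscript indicates further dependence.

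### 4.1 BAYESIAN SETUP

Fix $\alpha,\beta>0$. The prior density of $\theta$ is proportional to
$$\prod_v\theta_v^{\alpha-1}(1-\theta_v)^{\beta-1}\prod_{uv\in E}C_{uv}(l_u,l_v). \tag{2}$$
Suppose $v$ has received $n_v^+$ positive and $n_v^-$ negative labels. Let $\omega_v(+1)=1-\omega_v(-1)$ be the mass that $\mathrm{Beta}(\alpha+n_v^+,\beta+n_v^-)$ gives to $[1/2,1]$. The posterior of $l$ is then proportional to $\prod_v\omega_v(l_v)\prod_{uv}C_{uv}(l_u,l_v)$.

Kulkarni et al. [2023] specify a factor graph rather than a joint prior. With (2) and these $\omega_v$, their belief propagation marginals equal the posterior probabilities $P_v^t$ on every forest. On graphs with cycles we analyze their policies with exact marginals, and make no claim about loopy belief propagation.

Under (2), $l$ has an Ising law proportional to $\exp(\sum_vh_vl_v+\sum_{uv\in E}J_{uv}l_ul_v)$, where
$$J_{uv}=\frac14\log\frac{C_{uv}(+,+)\,C_{uv}(-,-)}{C_{uv}(+,-)\,C_{uv}(-,+)}.$$
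Set $J_{uv}=0$ off $E$, and define
$$p_v=p_v(l)=\Pr(l_v=+1\mid l_{-v})=\tfrac12+\tfrac12\tanh\Big(h_v+\sum_uJ_{uv}l_u\Big),\qquad \Lambda=\frac1N\sum_{u,v}J_{uv}^2. \tag{3}$$

Let $f$ be the density of $2\theta-1$ for $\theta\sim\mathrm{Beta}(\alpha,\beta)$. Let $g_+$ and $g_-$ be its normalized restrictions to $[0,1)$ and $(-1,0]$. Given $l$, the $x_v$ are independent with densities $g_{l_v}$.

### 4.2 OBJECTIVE FUNCTION

Let $\mathrm{Err}^\pi(T)$ be the expected number of vertices mislabeled by $\pi$ under (2), and let $\mathrm{Err}^*(T)=\inf_\pi\mathrm{Err}^\pi(T)$.

A *single vertex with prior $p$* has $x\sim pg_++(1-p)g_-$. Let $U_n(p)$ be its Bayes error from $n$ labels. For a price $c\ge0$, let
$$Q_c(p)=\inf_{\text{tests}}\{c\,\mathbb E\tau+\Pr(\text{wrong})\}.$$
With $a=pg_+(0)$ and $b=(1-p)g_-(0)$, define
$$\gamma(p)=(a+b)\,\varphi\Big(\Phi^{-1}\Big(\frac a{a+b}\Big)\Big),\qquad \kappa(p)=\frac12\sup_Mr_M(a,b),$$
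where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The graph enters the leading constants through
$$\Gamma=\sum_v\mathbb E\,\gamma(p_v),\qquad \bar\kappa=\bar\kappa(l)=\frac1N\sum_v\kappa(p_v).$$

**Proposition 1** *The function $\kappa$ is continuous and satisfies $\sqrt{ab}\le\kappa(p)\le K\sqrt{ab}$. Uniformly in $p\in[0,1]$, we have $\sqrt n\,U_n(p)\to\gamma(p)$ as $n\to\infty$ and $Q_c(p)/\sqrt c\to2\kappa(p)$ as $c\to0$.*

**Proposition 2** *For every graph and budget, $\mathrm{Err}^*(T)\ge\sum_v\mathbb E\,U_T(p_v)$. Moreover, let $c(l)\ge0$ be any function of the true labels, and let $c_v$ be its minimum over the two values of $l_v$. Then*
$$\mathrm{Err}^*(T)\ge\mathbb E\Big[\sum_vQ_{c_v}(p_v)-T\,c(l)\Big]. \tag{4}$$

The proofs are in Appendices A and B.

### 4.3 OPTIMAL POLICY ON A FIXED GRAPH

**Theorem 1** *Fix a graph, strictly positive matrices $C_{uv}$, and $\alpha,\beta>0$. Let the policies use exact posterior probabilities under (2).*

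*(a) For every $\theta$ with no coordinate equal to $1/2$ and any tie-breaking rule, $\pi^o$ almost surely has $H_T=H^*$ for all large $T$.*

*(b) For any tie-breaking rule,*
$$\lim_{T\to\infty}\sqrt T\,\mathrm{Err}^{\pi^o}(T)=\lim_{T\to\infty}\sqrt T\,\mathrm{Err}^*(T)=\Gamma>0.$$

*(c) If $N\ge2$ and ties are broken by a fixed ordering of $V$, then $\liminf_T\mathrm{Err}^{\hat\pi}(T)>0$. In particular, $\hat\pi$ is then inconsistent.*

By (b), GraphOBA-OPT does as well, to first order, as if each vertex had the whole budget and all other true labels were known. By (c), the consistency claim for GraphOBA-EXP needs a condition on ties.

The difficulty is that a label can help one vertex and harm another, so rewards may cancel. We bound rewards from below by covariances with the error count. These covariances cannot cancel when summed over all vertices, or over all but one. Hence the policy settles the easy vertices and gives nearly the whole budget to an ambiguous one. Appendix C has the proof.

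### 4.4 EFFICIENT APPROXIMATE POLICY ON GROWING GRAPHS

When $T\ll N^2$, many ambiguous vertices compete for the budget. Our policy, GraphST (screen and test), has a parameter $\varepsilon\in(0,1/20)$. It uses an integer $k$ and a number $A$ that depend only on $\varepsilon,\alpha,\beta$ and are fixed in Appendix D. Let $\mathsf t_{c,q}$ minimize $c\,\mathbb E\tau+\Pr(\text{wrong})$ for a single vertex with prior $q$, among tests using at most $A/c$ labels. Backward induction gives a deterministic minimizer.

For $N\ll T\ll N^2$, the policy has three steps.

1. **Screen.** Take $L=1$, let $m$ be the largest power of 4 not above $\varepsilon^{10}B^2$, and use the cap $D=\varepsilon T/m$. On an abort, output the current answers. Otherwise call the answers $\hat l$.
2. **Estimate the local priors.** Let $\epsilon_\pm$ be the error probability of the screening test given true label $\pm1$. Draw independent $\xi_v$ uniformly from $[0,1)$, and set
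$$\tilde l_u=\frac{\hat l_u+\epsilon_+-\epsilon_-}{1-\epsilon_+-\epsilon_-},\qquad \hat p_v=p_v(\tilde l),\qquad q_v=q(\hat p_v,\xi_v),\qquad q(p,\xi)=\frac{\lfloor kp+\xi\rfloor+1}{k+2}.$$
Here $p_v(\tilde l)$ is evaluated by the formula in (3).
3. **Test.** Let $\lambda$ be the least multiple of $\varepsilon$ with $(1-13\varepsilon)\lambda\ge N^{-1}\sum_v\kappa(q_v)+4\varepsilon$, and put $c=(\lambda/B)^2$. Run $\mathsf t_{c,q_v}$ on fresh labels at each $v$ and output the results. If the budget runs out, output $\hat l$ instead.

For $T\gg N^2$, screen with $L=1/\varepsilon$, $D=1$, and $m$ the largest power of 4 not above $\varepsilon T$. If there is no abort and exactly one vertex $v$ remains open, give it $T-N-12m$ fresh labels and apply the Bayes rule with prior $p_v(\hat l)$. Keep all other screening answers.

The policy takes $O(T+|E|)$ operations, apart from single-vertex computations. These are dynamic programs with $O_\varepsilon(B^4)$ states in the first regime and one posterior evaluation in the second.

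**Theorem 2** *Fix $\alpha,\beta>0$ and $\varepsilon\in(0,1/20)$. Consider any sequence of graphs, strictly positive dependency matrices and budgets.*

*(a) If $T/N\to\infty$, $T/N^2\to0$ and $\Lambda=o(T/N)$, then*
$$\mathrm{Err}^*(T)=\big(\mathbb E[\bar\kappa^2]+o(1)\big)\frac{N^2}T,$$
*and the error of GraphST exceeds this by at most $(K\varepsilon+o(1))N^2/T$.*

*(b) If $T/N^2\to\infty$, then, with no condition on $\Lambda$,*
$$\mathrm{Err}^*(T)=\frac{\Gamma+o(N)}{\sqrt T},$$
*and the error of GraphST exceeds this by at most $(K\varepsilon+o(1))N/\sqrt T$.*

The remainders are additive. Suppose the degrees are bounded and the entries of the $C_{uv}$ lie in a fixed compact subset of $(0,\infty)$. Then $\Lambda=O(1)$, and $\bar\kappa$ and $\Gamma/N$ stay away from zero. GraphST is then within a factor $1+O(\varepsilon)+o(1)$ of optimal in both regimes.

For the lower bound in (a), we use (4) with a price that depends on the true labels. For the upper bound, we show that screening estimates most $p_v$ accurately, and that the total cost and error of the tests concentrate. Appendix D has the proof.

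## 5 EXAMPLES AND DISCUSSION

**The gain from adaptivity.** Suppose every vertex receives $B\to\infty$ labels. The proof of Proposition 2 then gives at least $(\Gamma-o(N))/\sqrt B$ expected errors, whatever inference follows. In the bounded case above, this is of order $N/\sqrt B$, whereas Theorem 2(a) gives order $N/B$.

**The gain from the graph.** Let $G$ be a forest and $\alpha=\beta$, and let each $C_{uv}$ equal $s$ on agreement and $1-s$ on disagreement. Given $l_v$, the neighbors of $v$ agree with it independently with probability $s$. Hence $\mathbb E\sqrt{p_v(1-p_v)}=\frac12\big(2\sqrt{s(1-s)}\big)^{\deg v}$. By Proposition 1, $\mathbb E\,\kappa(p_v)$ has the same order, so it decays exponentially with the degree when $s\ne1/2$.

**The coupling condition.** The formula in Theorem 2(a) can fail when unresolved vertices are strongly coupled to each other.

**Proposition 3** *For $\alpha=\beta=1$, there is a sequence with $T/N\to\infty$, $T/N^2\to0$ and $\Lambda=O(T/N)$ such that*
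$$\liminf\big(T\,\mathrm{Err}^*(T)/N^2-\mathbb E[\bar\kappa^2]\big)>0.$$

The construction is in Appendix E.

## 6 CONCLUSION

Under the prior (2), GraphOBA-OPT with exact marginals attains the optimal leading error on every fixed graph. On growing graphs with $\Lambda=o(T/N)$, the optimal error follows different laws for $N\ll T\ll N^2$ and $T\gg N^2$, and screening followed by local tests approaches both. We have not determined the constant when $T\asymp N^2$ or when $T/N$ is bounded. Unknown dependencies and loopy belief propagation are also outside our results.

## A PROOF OF PROPOSITION 1

In all proofs, worker labels are drawn in advance, and fresh labels come from a second sequence. Given $l$, the parameters and label sequences of different vertices are independent.

### A.1 SCREENING

For nonincreasing $\psi\ge0$ we have
$$\mathbb E[\psi(|x_v|)\mid l]\le K\int_0^\infty\psi, \tag{5}$$
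because $g_\pm$ are bounded on $[-1/2,1/2]$ and $\psi(1/2)\le2\int_0^{1/2}\psi$. Hoeffding's inequality gives $\Pr_x(\pm(S_n-nx)\ge z\sqrt n)\le e^{-z^2/2}$ for $z\ge0$. Combining the two,
$$\Pr(|S_n|\le z\sqrt n\mid l)\le\frac{K(1+z)}{\sqrt n},\qquad \Pr(l_vS_n\le-z\sqrt n\mid l)\le\frac{Ke^{-z^2/2}}{\sqrt n}. \tag{6}$$

**Lemma 1** *Given $l$, the screening test is open after look $j$ with probability at most $K(L+j)2^j/\sqrt m$. It stops with the wrong sign with probability at most $Ke^{-L^2/2}/\sqrt m$, and it uses at most $KL\sqrt m$ labels in expectation.*

*Let $\nu=N/\sqrt m$. Screening with cap $D$ uses at most $N+12Dm$ labels and aborts with probability at most $KL^3\nu^3/D^3$. The number of vertices left open by an abort, counted as zero if there is none, has expectation at most $KL^3\nu^3/D^2$.*

*Proof.* The first three claims follow from (6) with $n=n_j$ and $z=L+j$, summing over $j$ for the second and third. The capped cost is at most $N+\sum_{j\ge1}3^jD\cdot4n_j\le N+12Dm$.

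Let $O_j$ count the open vertices after look $j$ of the uncapped run. Given $l$, it is a sum of independent indicators, so its third factorial moment is at most $(K(L+j)2^j\nu)^3$. For integers $O\ge4$ we have $O^3\le3O(O-1)(O-2)$. Hence, for $j\ge1$,
$$\mathbb E\big[O_j\mathbf 1\{O_j>3^jD\}\big]\le K(L+j)^3(8/9)^j\nu^3/D^2.$$
Summing over $j$ proves the last claim. An abort leaves more than $D$ vertices open, which gives the probability bound. ∎

### A.2 THE LIMIT OF $U_n$

Write $\pi_\pm(s)=\int\Pr_x(S_n=s)g_\pm(x)\,dx$, so that
$$U_n(p)=\sum_s\min\{p\pi_+(s),(1-p)\pi_-(s)\}.$$
By (6), the terms with $|s|>M\sqrt n$ total at most $Ke^{-M^2/2}/\sqrt n$.

As a function of $x$, $\frac{n+1}2\Pr_x(S_n=s)$ is a Beta density rescaled to $[-1,1]$. Under this density, $\sqrt n\,x$ converges in law to $\mathcal N(z,1)$ whenever $s/\sqrt n\to z$. In that case the region $|x|>1/2$ contributes exponentially little to $\pi_\pm(s)$, by Hoeffding's inequality. Thus
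$$\tfrac n2\,\pi_\pm(s)=g_\pm(0)\,\Phi(\pm s/\sqrt n)+o(1)$$
uniformly over attainable $s$ with $|s|\le M\sqrt n$. These $s$ have spacing 2. Taking Riemann sums and then $M\to\infty$ gives, uniformly in $p$,
$$\sqrt n\,U_n(p)\to\int\min\{a\Phi(z),b\Phi(-z)\}\,dz.$$
Splitting the integral at $\Phi(z)=b/(a+b)$ evaluates it as $\gamma(p)$.

### A.3 THE SIZE OF $\kappa$

If $ab=0$, then $r_M=0$. By symmetry, assume $a\ge b>0$.

*Lower bound.* The Bretagnolle–Huber inequality states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $F$. The divergence between the stopped paths with drifts $\Delta$ and $-\Delta$ is $2\Delta^2\mathbb E_\Delta\tau$. Therefore
$$2\kappa\ge\int_0^\infty\min_{t\ge0}\Big(at+\frac b2e^{-2\Delta^2t}\Big)d\Delta=\frac{\sqrt{ab}}2\Big(1+\int_1^\infty\frac{1+2\log y}{y^2}\,dy\Big)=2\sqrt{ab}.$$

*Upper bound.* Fix $M$. Put $L=\lceil\sqrt{2\log(a/b)}\rceil$ and $j^-=\max(-j,0)$, and take an integer $j_0<0$ with $4^{j_0}M\le1$. For the observed path $X$, examine $Z_j=2^{-j}X_{4^j}\sim\mathcal N(2^j\Delta,1)$ for $j=j_0,\dots,L$. Answer $+$ if $Z_j\ge-j$, answer $-$ if $Z_j<-L-j^-$, and otherwise continue. The test stops by $j=L$.

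Let $\Psi(u)=\int_u^\infty\Phi(-y)\,dy$. It is at most $1+|u|$ always, and at most $e^{-u^2/2}$ for $u\ge0$. Union bounds give the following estimates, integrated over $\Delta$.

| Range | Error probability | Expected duration |
|---|---|---|
| $(0,M]$ | $\sum_j2^{-j}\Psi(L+j^-)\le Kb/a$ | $1+4\sum_j2^j\Psi(j)\le K$ |
| $[-M,0)$ | $\sum_j2^{-j}\Psi(-j)\le K$ | $1+4\sum_{j<L}2^j(L-j+j^-)\le K2^L$ |

The last entry uses the width of the continuation interval. Since $b2^L\le Ka$, the $w$-weighted error is at most $Kb$ and the weighted duration is at most $Ka$.

Now apply this test to the path $sX_{t/s^2}$, which has drift $\Delta/s$, with $s=\sqrt{a/b}\ge1$. Over $|\Delta|\le sM$, the weighted error is at most $Kbs$ and the weighted duration is at most $Ka/s$. Hence $r_M\le K\sqrt{ab}$.

### A.4 THE LIMIT OF $Q_c$

*Lower bound.* Record the successive displacements by $\pm\sqrt c$ of a Brownian motion with drift $\Delta$. Their signs are independent labels with mean $x=\tanh(\Delta\sqrt c)$. Each displacement takes expected time $\sqrt c\tanh(\Delta\sqrt c)/\Delta\le c$. By Wald's identity, a test on labels yields a Brownian test with the same error and expected duration at most $c\,\mathbb E_x\tau$.

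Under this change of variable, the prior density of $\Delta$ is $(1+o(1))\sqrt c\,w(\Delta)$ uniformly on $[-M,M]$. Thus $\liminf Q_c/\sqrt c\ge r_M$ for every $M$.

*Upper bound.* Fix an integer $L\ge1$, and put $M=4L^3$ and $\eta=1/(LM)$. Take a Brownian test within $1/L$ of the infimum in (1). If it is still running at time $L^2$, answer with the sign of the path. Also delay stopping to the next multiple of $\eta$. These changes add at most
$$(a+b)\Big(\int_0^\infty\Phi(-L\Delta)\,d\Delta+M\eta\Big)\le K/L.$$

Simulate this test with blocks of $n=\lfloor\eta/c\rfloor$ labels. Let $x=\Delta\sqrt c$ and let $\xi$ be uniform on $[-1,1]$. By the de Moivre–Laplace local limit theorem and Scheffé's lemma, $\sqrt c(S_n+\xi)$ converges in total variation to $\mathcal N(\Delta\eta,\eta)$. Use these variables as increments and interpolate with independent Brownian bridges, whose law does not involve $\Delta$. There are at most $L^2/\eta$ blocks. So for each $\Delta$, the simulated risk $c\,\mathbb E\tau+\Pr(\text{wrong})$ converges to the Brownian risk. It never exceeds $L^2+1$.

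Our test first screens with parameter $L$ and with $m$ the largest power of 4 not above $L^{-4}/c$. If the vertex stays open, it runs the simulation on fresh labels. Its risk has three parts.

- Screening contributes at most $K\sqrt c\,(1/L+L^2e^{-L^2/2})$, by Lemma 1.
- The simulation on $|x|\le M\sqrt c$ contributes at most $\sqrt c\,(r_M+K/L+o(1))$, by bounded convergence.
- If $|x|>M\sqrt c$, then $|x|\sqrt m\ge2L$. The vertex stays open with probability at most $e^{-mx^2/8}\le e^{-L^2/4}e^{-mx^2/16}$. By (5), the simulation on this range contributes at most $K\sqrt c\,L^4e^{-L^2/4}$.

We have built a test that uses at most $(L^2+1)/c$ labels and has risk at most
$$\sqrt c\,\big(2\kappa(p)+K/L+o(1)\big). \tag{7}$$
Letting $L\to\infty$ proves pointwise convergence.

Each $Q_c$ is concave in $p$. So $\kappa$ is concave, and the convergence is locally uniform on $(0,1)$. Section A.3 gives continuity of $\kappa$ at the endpoints, where it vanishes. Finally, $Q_c(p)\le2Q_c(p_0)$ for $p\le p_0\le1/2$, and likewise near 1. The convergence is therefore uniform on $[0,1]$. ∎

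We will also need separate bounds on cost and error.

**Lemma 2** *For every $\varepsilon>0$ there is an $A$ with the following property. For each fixed $q$ and all small $c$, both $X=\sqrt c\,\mathbb E\tau$ and $Y=\Pr(\text{wrong})/\sqrt c$ are at most $\kappa(q)+\varepsilon$ for the test $\mathsf t_{c,q}$ under prior $q$.*

*Proof.* Fix $\eta\in(0,1/2)$ and put $s=1-\eta$. By (7), some $A$ independent of $q$ gives $X+Y\le2\kappa+\eta^2$ for small $c$. Proposition 1 at the prices $s^2c$ and $c/s^2$ shows that $s^2X+Y$ and $X+s^2Y$ are both at least $2s\kappa-\eta^2$ for small $c$. Subtracting gives $X,Y\le(2\kappa+2\eta)/(2-\eta)$. Since $\kappa$ is bounded, a small $\eta$ suffices. ∎

## B PROOF OF PROPOSITION 2

Fix a policy and a vertex $v$. Condition on $l_{-v}$, on the label sequences of all other vertices, and on the randomness of the policy. Then $x_v$ has prior $p_v$, and $c_v$ is a constant. The number $n_v\le T$ of labels bought at $v$, together with the answer for $v$, forms a single-vertex test. Hence
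$$\Pr(v\text{ wrong})\ge\mathbb E\,U_T(p_v),\qquad \Pr(v\text{ wrong})+\mathbb E[c_vn_v]\ge\mathbb E\,Q_{c_v}(p_v).$$
Sum over $v$ and use $\sum_vc_vn_v\le Tc(l)$. ∎

## C PROOF OF THEOREM 1

Here $K$ may also depend on the graph and the matrices. A subscript $t$ denotes conditioning on $\mathcal F_t$, which includes any tie-breaking randomness. Let $n_v$ and $S_v$ be the current number and sum of labels at $v$, and write $e_v=e_v^t$.

The posterior density of $\theta$ is within a factor $K$ of the product of the $\mathrm{Beta}(\alpha+n_v^+,\beta+n_v^-)$ densities. We call this the *product comparison*. In particular, $e_v$ is within a factor $K$ of $\min_y\omega_v(y)$.

**Lemma 3** *The following hold in every state.*

*(i) If $n_v\ge1$, then $e_v\le\Pr_t(l_vS_v\le0)\le Kn_v\exp(-S_v^2/(6n_v))$.*

*(ii) $R^+(v)\le K\min\{(n_v+1)e_v,\ (n_v+1)^{-1/2}\}$.*

*(iii) If $I\subseteq V$ omits at most one vertex, then $\sum_{u\in I}e_u\le K\sum_{u\in I}\sqrt{n_u+1}\,R^+(u)$.*

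*Proof.* (i) Drop the subscript $v$. The case $S=0$ is trivial and the two signs are treated alike, so let $S>0$. The likelihood is proportional to $\ell(x)=(1+x)^S(1-x^2)^{n^-}$, which is at most 1 for $x\le0$. On $[S/(4n),S/(2n)]$, the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives
$$\ell(x)\ge e^{Sx-nx^2}\ge e^{3S^2/(16n)}.$$
This interval has $f$-mass at least $1/(Kn)$. So $\omega(-1)\le Kne^{-3S^2/(16n)}$, and the product comparison gives (i).

(ii) Let $W_u$ indicate that the current Bayes decision is wrong at $u$, and put $W=\sum_uW_u$. Define
$$d_v=\mathbb E_t[\theta_v\mid l_v=+1]-\mathbb E_t[\theta_v\mid l_v=-1]\in(0,1].$$
Since $\mathbb E_t[\theta_v\mid l]$ depends only on $l_v$, every function $F$ of $l$ satisfies $|\mathrm{Cov}_t(F,\theta_v)|=d_v|\mathrm{Cov}_t(F,W_v)|$. For a new label $y$ at $v$, we also have
$$\mathbb E_t[F\mid y]-\mathbb E_tF=y\,\mathrm{Cov}_t(F,\theta_v)/\Pr\nolimits_t(y). \tag{8}$$
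The map $P\mapsto\min(P,1-P)$ is 1-Lipschitz, so
$$R_y(v)\le\sum_u|\mathrm{Cov}_t(W_u,\theta_v)|/\Pr\nolimits_t(y).$$
Each covariance is at most $e_v$ in absolute value, and $\Pr_t(y)\ge1/(K(n_v+1))$. This gives the first bound.

If $|S_v|>n_v/2$, the second bound follows from the first and (i). Otherwise the product comparison gives $\Pr_t(y)\ge1/K$ and $\mathrm{Var}_t(\theta_v)\le K/(n_v+1)$, and Cauchy–Schwarz gives the second bound.

(iii) After a new label $y$ at $u$, the updated Bayes decision is at least as good as the old one. Thus $R_y(u)\ge\mathbb E_tW-\mathbb E_t[W\mid y]$. Choosing the better $y$ in (8) gives
$$R^+(u)\ge d_u|\mathrm{Cov}_t(W,W_u)|. \tag{9}$$

To bound $d_u$, suppose $S_u\ge0$; the other case is symmetric. Put $\eta=1/(4\sqrt{n_u+1})$. On $[0,2\eta]$, the factor $(1+x)^{S_u}$ is nondecreasing, $(1-x^2)^{n_u^-}$ lies in $[3/4,1]$, and $f$ is bounded above and below. Given $l_u=+1$, the posterior mass of $[\eta,2\eta]$ is therefore at least $1/K$ times that of $[0,\eta]$. Hence $d_u\ge1/(K\sqrt{n_u+1})$.

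Put $W_I=\sum_{u\in I}W_u$, and draw $l,l'$ independently from the posterior. Let $\delta$ and $\delta'$ be the differences of $W_I$ and of $W-W_I$ between the two draws. Then
$$\sum_{u\in I}\mathrm{Cov}_t(W,W_u)=\tfrac12\mathbb E_t[\delta(\delta+\delta')].$$
Since $\delta$ is an integer and $|\delta'|\le1$, the integrand is nonnegative. It equals 1 when the draws differ at exactly one vertex $u\in I$. Under the product law this event has probability at least $2^{1-N}\min_y\omega_u(y)$, so its posterior probability is at least $e_u/K$. The sum of covariances is thus at least $\sum_{u\in I}e_u/K$. Together with (9), this proves (iii). ∎

Suppose $\pi^o$ picks $v$ at time $t$, and $n_v\ge1$. Since $R^+(u)\le R^+(v)$ for all $u$, Lemma 3 gives
$$\mathcal E_t\le K(t+1)^3e^{-S_v^2/(6n_v)},\qquad \sum_{u\ne v}e_u\le K\sqrt{\frac{t-n_v+1}{n_v+1}}. \tag{10}$$

**Part (a).** For each $j$, some vertex holding $j$ labels is picked by time $Nj$. The strong law and the first bound in (10) give $\inf_t\mathcal E_t=0$ almost surely. A vertex labeled only finitely often would have $\inf_te_v^t>0$, by the product comparison. So every vertex is labeled infinitely often. The strong law and Lemma 3(i) then give $H_T=H^*$ eventually.

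**Part (b).** Take $T$ large, $k=\lceil T^{2/3}\rceil$ and $n=T-Nk$. Let $\sigma$ be the first time with $\mathcal E_t\le1/T$. Let $\rho$ be the first time the policy picks a vertex that already holds $n$ labels.

Let $F_{v,j}$ be the event that the first $j$ labels of $v$ have sum at most $\sqrt{30j\log T}$ in absolute value. By (10), it occurs whenever $v$ is picked before $\min(\sigma,T)$ while holding $j\ge1$ labels. By (6), $\Pr(F_{v,j}\mid l)\le K\sqrt{(\log T)/j}$.

Since $H_T$ is the Bayes decision, it suffices to bound the error of any other decision based on the same data. We define one in three cases.

*Case 1: $\sigma\le\min(\rho,T)$.* Output $H_\sigma$. This contributes at most $1/T$.

*Case 2: $\rho<\min(\sigma,T)$.* This event belongs to $\mathcal F_\rho$ and is contained in $\bigcup_vF_{v,n}$, so it has probability at most $K\sqrt{(\log T)/T}$. Let $v$ be the vertex picked at time $\rho$. Use $H_\rho$ for all other vertices. By the second bound in (10), they contribute at most $K\sqrt{k/T}\sqrt{(\log T)/T}$.

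At $v$, apply the single-vertex Bayes rule to its first $n$ labels, with $p_v$ evaluated at the other answers. If those answers are correct, this agrees with the oracle rule that uses the true $p_v$. The oracle rules of all vertices make $\sum_u\mathbb E\,U_n(p_u)$ errors in expectation. So $v$ contributes at most this sum plus the contribution of the other vertices.

*Case 3: $\sigma>T$ and $\rho\ge T$.* No vertex receives more than $T-Nk$ labels, so at least two receive more than $k$. Both satisfy $F_{v,k}$. By conditional independence, this case has probability at most $K(\log T)/k$.

Altogether,
$$\mathrm{Err}^{\pi^o}(T)\le\sum_v\mathbb E\,U_{T-Nk}(p_v)+KT^{-2/3}\log T.$$
Propositions 1 and 2 now give both limits. We have $\Gamma>0$ because every $p_v$ lies in $(0,1)$.

**Part (c).** Almost surely all $x_v\ne0$. Suppose $\hat\pi$ labels every vertex infinitely often. By the strong law and Lemma 3(i), from some time on no single further label can change $H_t$. Every expected reward is then exactly zero, by the tower property. So the first vertex in the ordering is picked forever, which is a contradiction.

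Almost surely, therefore, some vertex is labeled finitely often, and $\liminf_T\mathcal E_T>0$. Fatou's lemma completes the proof. ∎

## D PROOF OF THEOREM 2

### D.1 LOWER BOUND IN (a)

Flipping $l_v$ changes $p_u$ by at most $|J_{uv}|$. Since $\Lambda=o(B)$ and $B=o(N)$,
$$N^{-2}\sum_{u,v}|J_{uv}|\le\sqrt{\Lambda/N}\to0. \tag{11}$$
Let $\bar\kappa_v$ be the minimum of $\bar\kappa$ over the two values of $l_v$. For every $\eta>0$, continuity gives $|\kappa(p)-\kappa(p')|\le\eta+K_\eta|p-p'|$. So (11) implies $N^{-1}\sum_v(\bar\kappa-\bar\kappa_v)\to0$, uniformly in $l$.

Apply (4) with $c(l)=(\bar\kappa/B)^2$, which tends to zero uniformly. Proposition 1 gives
$$\mathrm{Err}^*(T)\ge\frac1B\,\mathbb E\Big[2\sum_v\kappa(p_v)\bar\kappa_v-N\bar\kappa^2\Big]-o(N/B)=\big(\mathbb E[\bar\kappa^2]-o(1)\big)\frac NB.$$

### D.2 UPPER BOUND IN (a)

Take $A$ from Lemma 2. Choose $k$ so that $|q-p|\le2/k$ implies
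$$|\kappa(q)-\kappa(p)|\le\varepsilon,\qquad(1+2/k)(\kappa(q)+\varepsilon)\le\kappa(p)+2\varepsilon.$$
The rounded value $q=q(p,\xi)$ satisfies $|q-p|\le2/k$. Both $p/q$ and $(1-p)/(1-q)$ are at most $1+2/k$. Also $\Pr(q(p,\xi)\ne q(p',\xi))\le k|p-p'|$.

We define all variables from the run with no cap and no budget limit, and account for interruptions at the end.

**Local priors.** Given $l$, the $\tilde l_u$ are independent with means $l_u$. Their variances are at most $K_\varepsilon/B$, by Lemma 1. Thus $\mathbb E(\hat p_v-p_v)^2\le K_\varepsilon B^{-1}\sum_uJ_{uv}^2$, and
$$N^{-1}\sum_v\mathbb E|\hat p_v-p_v|\le K_\varepsilon\sqrt{\Lambda/B}\to0.$$
Up to terms tending to zero in $L^1$, it follows that
$$(1-13\varepsilon)\lambda\ge\bar\kappa+3\varepsilon,\qquad \lambda\le\bar\kappa+K\varepsilon.$$
Moreover, $\lambda$ lies in a fixed finite subset of $[4\varepsilon,K]$.

**Concentration.** Fix a value in that subset and the corresponding price $c$. Apply $\mathsf t_{c,q}$ to the fresh labels of $v$. Let $\psi_{v,q}$ denote either $\sqrt c\,\tau$ throughout or $\mathbf 1\{\text{wrong}\}/\sqrt c$ throughout. For grid values $q$, we have $0\le\psi_{v,q}\le K_\varepsilon B$. Since $q$ and $1-q$ are at least $1/(k+2)$, Lemma 2 gives $\mathbb E[\psi_{v,q}\mid l]\le K_\varepsilon$. We claim that
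$$\mathbb E\Big(N^{-1}\sum_v\psi_{v,q_v}-\bar\kappa-2\varepsilon\Big)_+\to0.$$

First, replace $q_v$ by $q_v^\circ=q(p_v,\xi_v)$. Given $l$, the pair $(q_v,q_v^\circ)$ depends only on $\xi_v$ and the labels of other vertices. It is therefore conditionally independent of $(\psi_{v,q})_q$. The replacement changes the sum by at most $K_\varepsilon\sum_v\mathbb E|\hat p_v-p_v|=o(N)$ in $L^1$.

Second, put $F_\pm(p)=\mathbb E[\psi_{v,q(p,\xi_v)}\mid l_v=\pm1]$. These functions and their Lipschitz constants are bounded by $K_\varepsilon$. Given $l$, the $\psi_{v,q_v^\circ}$ are independent with variances at most $K_\varepsilon B$. Their sum differs from $\sum_vF_{l_v}(p_v)$ by at most $K_\varepsilon\sqrt{NB}=o(N)$ in $L^1$.

Third, put $\bar F(p)=pF_+(p)+(1-p)F_-(p)$. Lemma 2 and the choice of $k$ give $\bar F(p)\le\kappa(p)+2\varepsilon$. Let $\zeta_v=F_{l_v}(p_v)-\bar F(p_v)$ and $Z=\sum_v\zeta_v$. Let $Z^{(v)}$ be $Z$ evaluated with $l_v$ set to $+1$. Since $\mathbb E[\zeta_v\mid l_{-v}]=0$, (11) gives
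$$\mathbb EZ^2=\sum_v\mathbb E\big[\zeta_v(Z-Z^{(v)})\big]\le K_\varepsilon\sum_v\Big(1+\sum_u|J_{uv}|\Big)=o(N^2). \tag{12}$$
This proves the claim. Summing over the finitely many possible values of $\lambda$ shows that it also holds at the random price the policy chooses.

**Cost and error.** Screening with the cap costs at most $N+12\varepsilon T\le13\varepsilon T$ for large $B$. By the claim, the tests cost at most $T(\bar\kappa+2\varepsilon+o(1))/\lambda$, with the remainder tending to zero in $L^1$. They therefore fit in the remaining budget with probability tending to one. By the claim again, their expected number of errors is at most
$$\frac NB\big(\mathbb E[\lambda(\bar\kappa+2\varepsilon)]+o(1)\big)\le\frac NB\big(\mathbb E[\bar\kappa^2]+K\varepsilon+o(1)\big).$$

**Interruptions.** Our parameters give $1\le\nu\le2\varepsilon^{-5}N/B$, $D\ge1$ and $\nu/D\le\varepsilon^4$ far along the sequence. Let $Y$ count the errors of the uncapped $\hat l$. Lemma 1 and conditional independence give $\mathbb EY^2\le K\nu^2$.

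By Cauchy–Schwarz, running out of budget contributes $o(N/B)$ expected errors. By Lemma 1 and Cauchy–Schwarz, an abort contributes at most
$$K\nu(\nu/D)^{3/2}+K\nu(\nu/D)^2\le K\varepsilon N/B.$$
This proves the bound for GraphST. Since $\varepsilon$ is arbitrary, Section D.1 then gives the formula for $\mathrm{Err}^*$.

### D.3 PART (b)

The lower bound follows from Propositions 1 and 2.

For the upper bound, note that $\nu\le2N/\sqrt{\varepsilon T}\to0$. Let $Y_0$ count the vertices whose uncapped screening test stops with the wrong sign. Lemma 1 with $L=1/\varepsilon$ gives $\mathbb EY_0\le K\varepsilon N/\sqrt T$.

Vertices left open by an abort contribute at most $K_\varepsilon\nu^3$. When at least two vertices are open at the end, they contribute at most $\mathbb E[O_0(O_0-1)]\le K_\varepsilon\nu^2$. Both terms are $o(N/\sqrt T)$.

Suppose there is no abort and exactly one vertex is open. If $Y_0\ge1$, an error at that vertex can be charged to $Y_0$. If $Y_0=0$, its final test uses the true $p_v$. With $n=T-N-12m\ge(1-13\varepsilon)T$, the total expected error is therefore at most
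$$\sum_v\mathbb E\,U_n(p_v)+2\,\mathbb EY_0+o(N/\sqrt T)\le\frac{\Gamma+(K\varepsilon+o(1))N}{\sqrt T}.$$
Since $\varepsilon$ is arbitrary, (b) follows. ∎

## E PROOF OF PROPOSITION 3

Let $B\to\infty$ through the integers, and put $d=96B$, $N=d^2$ and $T=NB$. Let $G$ consist of $d$ disjoint cliques of size $d$. Set $C_{uv}=e^{-\mu l_ul_v}$ for a constant $\mu\ge1$. Then $\Lambda=\mu^2(d-1)=O(B)$.

The label sum $\Sigma$ of a clique satisfies $\Pr(\Sigma=2j)\le e^{-2\mu j^2}\Pr(\Sigma=0)$. Hence $\Pr(\Sigma\ne0)\le3e^{-2\mu}<1/2$. When $\Sigma=0$, each vertex of the clique has $p_v(1-p_v)\le e^{-2\mu}$. Proposition 1 gives $\mathbb E[\bar\kappa^2]\le K\,\mathbb E\bar\kappa\le Ke^{-\mu}$.

The $|x_v|$ are independent, uniform on $[0,1]$, and independent of $l$. Call a clique *hard* if its two vertices with smallest $|x_v|$ both have $|x_v|\le2/d$ and have opposite labels. The first condition has probability tending to $1-3e^{-2}>1/2$. Given $\Sigma=0$, the second has probability at least $1/2$. So for large $d$, a clique is hard with probability at least $1/8$.

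Fix a clique and condition on its being hard, on all $|x_v|$, and on all true labels outside its selected pair. The two orientations of the pair are equally likely. A worker label from the pair has divergence at most $3x_v^2\le12/d^2$ between them, and all other labels have divergence zero.

Let $t$ be the conditional expected number of labels spent on the pair. The chain rule and Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$, give $\mathrm{TV}^2\le6t/d^2$ for the two laws of the history. The conditional expected number of errors on the pair is thus at least
$$\frac{1-\mathrm{TV}}2\ge\frac{1-\mathrm{TV}^2}4\ge\frac14-\frac{3t}{2d^2}.$$
Summing over hard cliques and taking expectations,
$$\mathrm{Err}^*(T)\ge\frac N{32d}-\frac{3T}{2d^2}=\frac1{6144}\cdot\frac{N^2}T.$$
This bound does not depend on $\mu$. Choosing $\mu$ with $Ke^{-\mu}<1/6144$ completes the proof. ∎
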